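# Near-Optimal Gap-Dependent Sample Complexity for Uniformly Mixing Weakly-Coupled MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a stationary policy for an average-reward weakly coupled Markov decision process (WCMDP) with $N$ heterogeneous, uniformly mixing arms. With $n$ generative-model samples per arm and state-action pair, Wu et al. proved an optimality gap of $\widetilde O(N/\sqrt n)+O(1/\sqrt N)$. Given a bound on the mixing time, and for $n$ above a polylogarithmic threshold, we show that adaptively allocating the same total number of samples replaces the first term by an instance-dependent quantity. This quantity is determined by the single-armed policy gaps at one optimal vector of resource prices, which the learner does not know. No non-degeneracy or dual growth condition is needed. For every prescribed vector of gaps, a lower bound against all stationary policies matches the dependence on $n$, up to logarithmic factors and an additive $\widetilde O(1/\sqrt N)$. Our statistical term is also never larger than $\widetilde O(\sqrt{\tau/n})$, where $\tau$ is the mixing bound, with a constant independent of the budgets.

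## 1 Introduction

A weakly-coupled Markov decision process (WCMDP) [8] models a population of $N$ controlled processes, called arms, that draw on shared resources. Each arm is a small MDP with its own dynamics. The arms interact only through $K$ budget constraints, which must hold in every period. Restless bandits [19] are the best-known example.

Wu, Zurek, Chen, Wang and Xie [20] gave the first polynomial PAC guarantee for this model under the average-reward criterion. They draw $n$ samples for each of the $SA$ state-action pairs of each arm and apply the ID policy of [23] to the estimated model. Under uniform mixing, with probability $1-\eta$ the optimality gap is at most

$$
C'N\sqrt{\frac{S+\log(SAN/\eta)}{n}}+\frac{C''}{\sqrt N}. \tag{1}
$$

The full version [21] has the same rate. This bound treats all arms as equally hard. Yet if the right resource prices were known, the problem would split into $N$ separate MDPs, and only arms with two nearly tied policies would need many samples. A learner must find those prices, and its search may pass through prices at which almost every arm is tied. We therefore ask: *can a WCMDP be learned as cheaply as if its optimal prices were known in advance?*

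Gap-dependent guarantees are known for a single MDP [2, 11, 22] and for static selection problems with one cardinality constraint or a known threshold [4, 6, 15]. They do not cover many dynamic arms under several hard constraints. Appendix A gives a fuller comparison.

**Our Contribution** We answer the question positively in the gap-dependent minimax sense, up to logarithmic factors and an additive $\widetilde O(1/\sqrt N)$. We use the assumption of [20], a known bound $\tau$ on the mixing time, and a burn-in $n\ge\widetilde\Omega(\tau^4S)$.

Let $F(u)$ be the fraction of arms whose two best policies are within $u$ of each other at an optimal price. Let $\delta$ be the largest solution of $F(\delta)=n\delta^2$. Our adaptive learner has statistical error $n\delta^3$, up to a polylogarithmic rescaling of $n$ and of the error (Theorem 1). A variant uses only the dataset of [20] (Theorem 2). Theorem 3 gives lower bounds for both designs and every gap vector. The table lists some consequences, omitting logarithms, constants and the $1/\sqrt N$ term.

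| Gaps at one optimal price | Bound (1) | Same dataset | Adaptive sampling |
|---|---|---|---|
| arbitrary | $Nn^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $F(u)=O(u^\beta)$, $0<\beta<2$ | $Nn^{-1/2}$ | $n^{-(1+\beta)/2}$ | $n^{-(1+\beta)/(2-\beta)}$ |
| $F(u)=O(u^2)$ | $Nn^{-1/2}$ | $n^{-3/2}$ | $0$ once $n\ge\operatorname{polylog}N$ |

The main new device is a randomization between nearly tied policies, calibrated so that the regret of the price updates also controls the number of samples.

## 2 Problem setup

Arm $i\in[N]$ has state space $\mathcal S$, action space $\mathcal A$, kernel $p_i$, reward $r_i(s,a)\in[0,1]$ and cost vector $c_i(s,a)\in[0,1]^K$. Here $|\mathcal S|=S$ and $|\mathcal A|=A\ge2$. Given the actions, the arms move independently. Joint actions must satisfy $\sum_i c_{k,i}(s_i,a_i)\le\alpha_kN$ for all $k\in[K]$, where $\alpha\in(0,1]^K$. A dummy action $0$ has zero cost in every state. This is the model of [20] after rescaling. Put $\underline\alpha=\min_k\alpha_k$.

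### 2.1 Policy, state and performance criterion

A stationary policy $\Pi$ selects a feasible joint action from the current joint state, possibly at random. Its gain $\rho^\Pi(\boldsymbol s_0)$ is the long-run expected reward per arm and period, starting from $\boldsymbol s_0$. The optimal gain is $\rho^\star(\boldsymbol s_0)$.

A single-armed policy is a map $\pi:\mathcal S\to\mathcal A$. Under Assumption 1 below, it has a unique stationary law on arm $i$. We write $R_i(\pi)$ and $Y_i(\pi)\in[0,1]^K$ for its stationary reward and cost.

### 2.2 LP relaxation and single-armed policy gaps

For a price vector $\lambda\in\mathbb R_+^K$, define

$$
g_i(\lambda)=\max_\pi\{R_i(\pi)-\lambda\cdot Y_i(\pi)\}\in[0,1],\qquad D(\lambda)=\lambda\cdot\alpha+\frac1N\sum_i g_i(\lambda).
$$

The function $D$ is the dual of the standard LP relaxation. By LP duality, the value of that relaxation is $\rho^{\rm rel}=\min_{\lambda\ge0}D(\lambda)\le1$. It satisfies $\rho^\star(\boldsymbol s_0)\le\rho^{\rm rel}$ [23, Lemma 1]. Let $E(\lambda)=D(\lambda)-\rho^{\rm rel}$, and call $\lambda$ *optimal* if $E(\lambda)=0$.

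The *loss* of $\pi$ at price $\lambda$ is

$$
z_i(\pi,\lambda)=g_i(\lambda)-R_i(\pi)+\lambda\cdot Y_i(\pi).
$$

The *policy gap* $\Gamma_i(\lambda)$ is the second smallest of these losses over $\pi$, counted with multiplicity. Define

$$
F_\lambda(u)=\frac{\#\{i:\Gamma_i(\lambda)\le u\}}N,\qquad
\delta_\lambda(n)=\max\{u\ge0:F_\lambda(u)\ge nu^2\},\qquad
\varepsilon_\lambda(n)=n\,\delta_\lambda(n)^3. \tag{2}
$$

Since $F_\lambda$ is nondecreasing, the maximum is attained, and $F_\lambda(\delta)=n\delta^2$ at $\delta=\delta_\lambda(n)$. Thus $\varepsilon_\lambda(n)=\delta F_\lambda(\delta)$ is nonincreasing in $n$ and at most $n^{-1/2}$.

### 2.3 Learning under a generative model

Rewards, costs and budgets are known. A query $(i,s,a)$ returns an independent draw from $p_i(\cdot\mid s,a)$. The *uniform design* of [20] queries every triple $n$ times. An *adaptive design* chooses its queries sequentially and makes at most $nNSA$ of them. In both cases the learner must output a stationary policy.

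## 3 Main result

We need the assumption of [20] only for deterministic policies.

**Assumption 1** (Uniform mixing). *There is an integer $\tau_0\ge1$ such that, for every arm and single-armed policy, the induced transition matrix $P$ has a stationary law $\mu$ with $\max_s\|P^{\tau_0}(s,\cdot)-\mu\|_1\le1/4$.*

The learner receives an integer $\tau\ge\tau_0$ and an accuracy parameter $\xi$. Throughout, $C$ is a sufficiently large universal constant, $\eta\in(0,1)$, and

$$
\sqrt{\frac{\log(4K/\eta)}N}\le\xi\le1,\qquad \iota=2\log\frac{SAn}{\xi},\qquad n\ge C\tau^4\iota(S+\iota). \tag{3}
$$

We also set $C_0=C\tau_0^2\sqrt K\,\underline\alpha^{-3/2}$.

Algorithm 1 (Appendix B) is built from *trials*. A trial samples one arm at increasing precision until its best policy at a given price is clear or a depth limit is reached. The first stage runs $N$ trials on random arms and updates the price after each. The second stage runs one trial on every arm, at a price drawn from the first stage. The resulting policies are executed by the ID rule of [9, 23], in a random order that is fixed once. The computation amounts to solving $O(N\iota)$ single-armed MDPs.

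**Theorem 1** (Adaptive design). *Under Assumption 1 and (3), Algorithm 1 makes at most $nNSA$ queries and returns a feasible deterministic stationary policy $\widehat\Pi$. With probability at least $1-\eta$, for all $\boldsymbol s_0$,*

$$
\rho^\star(\boldsymbol s_0)-\rho^{\widehat\Pi}(\boldsymbol s_0)\le
C\min\left\{\iota\sqrt{\frac\tau n},\ \inf_{\lambda\ge0}\left[E(\lambda)+\iota\,\varepsilon_\lambda\!\left(\frac n{C\tau^4\iota^3}\right)\right]\right\}+C_0\xi .
$$

**Theorem 2** (Uniform design). *Under Assumption 1 and (3), a variant of Algorithm 1 that uses only the uniform design returns a feasible deterministic stationary policy $\widehat\Pi$. With probability at least $1-\eta$, for all $\boldsymbol s_0$,*

$$
\rho^\star(\boldsymbol s_0)-\rho^{\widehat\Pi}(\boldsymbol s_0)\le
C\inf_{\lambda\ge0}\left[E(\lambda)+\iota\sqrt{\frac\tau n}\;F_\lambda\!\left(\frac{C\tau^2\iota}{\sqrt n}\right)\right]+C_0\xi .
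$$

For $\Gamma\in[0,\frac12]^N$, define $F_\Gamma,\delta_\Gamma,\varepsilon_\Gamma$ by (2) with $\Gamma_i$ in place of $\Gamma_i(\lambda)$. Let $\mathcal C(\Gamma)$ be the class of instances with $S=A=2$ and $\tau_0=1$ that have an optimal price $\lambda^\star$ with $\Gamma_i(\lambda^\star)\ge\Gamma_i$ for all $i$.

**Theorem 3** (Lower bounds). *Fix any $N,n,K,\alpha,\boldsymbol s_0$ and $\Gamma\in[0,\frac12]^N$. Consider a learner that may know $\Gamma$ and may output any stationary policy on the joint state space.*

1. *With an adaptive design, its expected optimality gap on some instance of $\mathcal C(\Gamma)$ is at least $\frac12\varepsilon_\Gamma(1080n)$.*
2. *With the uniform design, the same holds with the bound $\frac12uF_\Gamma(u)$, where $u=(1080n)^{-1/2}$.*

On $\mathcal C(\Gamma)$ we have $F_{\lambda^\star}\le F_\Gamma$ and $\varepsilon_{\lambda^\star}\le\varepsilon_\Gamma$. Take $\eta=1/(2N)$ and the smallest allowed $\xi$. Theorems 1 and 2 then match Theorem 3 on all these classes simultaneously, up to polylogarithmic factors in the sample size and error and an additive $\widetilde O(N^{-1/2})$.

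**Rates.** Suppose $F_{\lambda^\star}(u)\le bu^\beta$ for all $u>0$. If $\beta<2$, then $\delta_{\lambda^\star}(n)\le(b/n)^{1/(2-\beta)}$. If $\beta=2$, then $\delta_{\lambda^\star}(n)=0$ for $n>b$. This gives the table in Section 1.

At fixed confidence, (1) needs $n=\widetilde O(N^3)$ to reach a gap of $O(N^{-1/2})$. Theorem 1 needs $\widetilde O(N)$ in general, $\widetilde O(N^{1/4})$ when $\beta=1$, and $\operatorname{polylog}N$ when $\beta=2$.

**Scope.** Our learner differs from the plug-in learner of [20, 21], and it uses a mixing bound. If none is available, $\tau=\lceil\log n\rceil$ is valid for $n\ge e^{\tau_0}$ and costs only further logarithms. Unlike (1), our $N^{-1/2}$ term carries a factor $\sqrt{\log(1/\eta)}$. An arm whose optimal policy has a transient state has $\Gamma_i=0$, so it is charged at the worst-case rate. We do not claim that the gap-dependent bounds are tight in $\tau$, $S$ or $A$, and we have not optimized constants.

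## 4 Technical Overview

**Price descent.** Let $\lambda_j$ be the price at step $j$. Let $\bar R_j$, $\bar Y_j$ and $\bar z_j(\lambda)$ be the expected reward, cost and loss of the policy returned by that step's trial. By the definition of loss,

$$
\bar R_j-\lambda\cdot(\bar Y_j-\alpha)=D(\lambda)-\bar z_j(\lambda)\qquad\text{for every }\lambda\ge0. \tag{4}
$$

Comparing (4) at $\lambda$ and at $\lambda_j$ gives

$$
\bar z_j(\lambda)-\bar z_j(\lambda_j)\le E(\lambda)+(\lambda-\lambda_j)\cdot(\bar Y_j-\alpha). \tag{5}
$$

Online gradient descent makes the last term small on average. So the learned policies cannot look much worse at a near-optimal price than at the prices for which they were learned.

**Charging samples to regret.** A trial's cost depends on the ties at $\lambda_j$, while Theorem 1 counts only the ties at $\lambda$. These prices can be far apart when $D$ is flat.

Suppose a trial with finest resolution $u_d$ finds two policies tied at resolution $u$. Doing so costs about $u^{-2}$ samples. With probability proportional to $(u_d/u)^3$, the trial returns one of these two policies at random, even if it has since resolved the tie. The expected loss at $\lambda_j$ is then at most of order $u_d^3u^{-2}$.

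If the arm's gap at $\lambda$ exceeds $8u$, one of the two policies is clearly bad at $\lambda$. The left side of (5) then gains a multiple of $u_d^3u^{-2}$, which is proportional to the trial's cost. Hence (5) bounds the samples spent on all ties that do not occur at $\lambda$.

**Budget-free estimation.** Prices can be as large as $1/\underline\alpha$. Nevertheless, the dummy action and uniform mixing force the optimal bias of each priced arm to have span at most $8\tau$ at every price (Lemma 2). This keeps $\alpha$ and $K$ out of the statistical constant.

**Hard constraints and lower bounds.** A recursion on the expected number of blocked arms shows that the ID rule loses little for any policies whose cumulative costs are nearly within budget (Lemma 7). For Theorem 3, a stationary policy might use the other arms' states as memory. We bound the information in the joint state by that of one extra sample per hard arm.

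## References

[1] S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. *SODA*, 2015.

[2] A. Al Marjani and A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. arXiv:2009.13405.

[3] M. G. Azar, R. Munos, and B. Kappen. On the sample complexity of reinforcement learning with a generative model. arXiv:1206.6461.

[4] S. Casacuberta and M. Hardt. Good allocations from bad estimates. arXiv:2601.05597.

[5] R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 2008.

[6] J. Chen, X. Chen, Q. Zhang, and Y. Zhou. Adaptive multiple-arm identification. arXiv:1706.01026.

[7] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[8] J. T. Hawkins. *A Lagrangian decomposition approach to weakly coupled dynamic optimization problems and its applications*. PhD thesis, MIT, 2003.

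[9] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.

[10] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[11] J. Jiang and Y. Ye. Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324.

[12] Y. Jin and A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. arXiv:2106.07046.

[13] X. Li, C. Sun, and Y. Ye. Simple and fast algorithm for binary integer and online linear programming. *NeurIPS*, 2020.

[14] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[15] C. Tao, S. Blanco, J. Peng, and Y. Zhou. Thresholding bandit with optimal aggregate regret. arXiv:1905.11046.

[16] S. Vaswani, L. F. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270.

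[17] S. Wang, J. Blanchet, and P. Glynn. Optimal sample complexity for average reward Markov decision processes. arXiv:2310.08833.

[18] Y. Wei, X. Li, and L. F. Yang. Near-optimal sample complexity bounds for constrained average-reward MDPs. arXiv:2509.16586.

[19] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

[20] T. Wu, M. Zurek, Y. Chen, W. Wang, and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. *NeurIPS MLxOR Workshop*, 2025.

[21] T. Wu, M. Zurek, W. Wang, and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095.

[22] A. Zanette, M. Kochenderfer, and E. Brunskill. Almost horizon-free structure-aware best policy identification with a generative model. *NeurIPS*, 2019.

[23] X. Zhang, Y. Hong, and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.

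[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[25] M. Zurek and Y. Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616.

## Notation

We write $\operatorname{sp}(w)=\max w-\min w$ and $qw(s,a)=\sum_{s'}q(s'\mid s,a)w(s')$. Total variation distance, denoted TV, is half the $\ell_1$ distance. The symbol $\lesssim$ hides universal constants only. Logarithms are natural.

## A Related Work

On the planning side, the ID policy was introduced in [9] and extended to heterogeneous WCMDPs in [23], with an $O(1/\sqrt N)$ gap for exact LP solutions. Lemma 7 is a version of that guarantee for approximately feasible policies. Under non-degeneracy and stability assumptions, homogeneous systems admit smaller gaps in planning [10] and, for restless bandits, in learning [21]. We do not improve those results.

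For one uniformly mixing MDP, the minimax sample complexity is $\widetilde\Theta(SA\tau/\epsilon^2)$ [12, 17]. Our worst-case statistical term has the same order per arm. Strict feasibility in one constrained MDP incurs an additional dependence on the Slater constant [16, 18], whereas here the budgets affect only $C_0$. Gap-dependent identification in one MDP is studied in [2, 11, 22].

The closest precedents for our rates are static. Adaptive top-$k$ selection and thresholding under aggregate regret are studied in [6, 15]. The work [4] shows that coarse estimates suffice for treatment allocation when few effects lie near the threshold. That adaptivity improves rates under margin conditions is familiar from active learning [5].

We borrow stochastic dual descent from online resource allocation [1, 13, 24], confidence-based stopping from [7], anchoring from [25], and the use of Bernstein's inequality with a variance identity from [3].

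## B Algorithms

The algorithms use the parameters

$$
\theta=\tau^{-3/2},\qquad m_\ell=4^\ell\lceil10^6\tau^4(S+\iota)\rceil,\qquad u_\ell=300\tau^2\sqrt{\iota/m_\ell},\qquad L=\max\Big\{\ell:m_\ell\le\frac n{100\iota\xi}\Big\},
$$

$$
\Lambda=\{\lambda\ge0:\|\lambda\|_2\le4/\underline\alpha\},\qquad \gamma=\big(25\,\underline\alpha\sqrt K\,N\xi\big)^{-1}.
$$

Condition (3) implies

$$
m_0\le \frac n{100\iota},\qquad 1\le L+1\le\iota,\qquad u_0\le0.3,\qquad 3SA(L+1)e^{-\iota}\le\xi,\qquad N\xi^2\ge1 .
$$

**Algorithm 1: Price descent with ID execution**

1. Set $\lambda_1=0$ and $d_1=L$. For $j=1,\dots,N$:
   - Draw a uniformly random arm $i$ and obtain $(\pi,X_j)$ from Trial$(i,\lambda_j,d_j)$.
   - Simulate $\pi$ on arm $i$ for $\tau\lceil\iota\rceil$ steps from a fixed state. At the final state $s$, record $\widehat Y_j=c_i(s,\pi(s))$.
   - Let $\lambda_{j+1}$ be the Euclidean projection of $\lambda_j+\gamma(\widehat Y_j-\alpha)$ onto $\Lambda$.
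   - If $\sum_{j'\le j:\,d_{j'}=d_j}X_{j'}\ge nN/(10\iota)$, set $d_{j+1}=d_j-1$. Otherwise set $d_{j+1}=d_j$.
2. Independently for each arm $i$, draw $j$ uniformly from $[N]$ and obtain $\pi_i$ from a fresh Trial$(i,\lambda_j,d_j)$.
3. Relabel the arms by a uniformly random permutation and return the *ID rule*. In each period, the longest prefix of arms whose actions $\pi_i(s_i)$ fit all budgets takes those actions, and the other arms take action $0$.

If a query would exceed the allowance $nNSA$, the algorithm stops and returns the all-dummy policy. We analyze the algorithm without this safeguard and show that it is not triggered on our good event.

**Algorithm 2: Trial$(i,\lambda,d)$**

1. Put $f=r_i-\lambda\cdot c_i$. For $\ell=0,\dots,d$:
   - Draw $m_\ell$ fresh samples for each $(s,a)$. Add one artificial sample equal to a fixed state $s^\circ$, and let $\tilde p$ be the empirical kernel.
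   - Find $(\tilde g,\tilde h)$ with $\tilde g+\tilde h(s)=\max_a\tilde Q(s,a)$, where $\tilde Q=f+\tilde p\tilde h$. Let $\pi$ be greedy for $\tilde Q$.
   - If in every state the two largest entries of $\tilde Q(s,\cdot)$ differ by more than $u_\ell/2$, leave the loop.
   - Otherwise level $\ell$ is *undecided*. Its two *rivals* are $\pi$ and the policy obtained by switching to the runner-up action in one state that fails the test.
2. If some level was undecided, let $\kappa$ be the last one. With probability $\theta8^{\kappa-d}$, replace $\pi$ by a uniformly chosen rival from level $\kappa$.
3. Return $\pi$ and $X$, the sum of $m_\ell$ over the levels $\ell\ge1$ that were run.

To obtain $\tilde h$, take the optimal value function for the empirical kernel without the artificial sample, with discount factor $m_\ell/(m_\ell+1)$. Then set $\tilde g=\tilde h(s^\circ)/(m_\ell+1)$. At depth $0$ we have $X=0$, so depths never become negative.

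## C Proofs of the upper bounds

Let $B=5\sqrt K/\underline\alpha$. For $\lambda\in\Lambda$, every loss is at most $1+\|\lambda\|_1\le B$. We may assume $B\xi\le0.4$, since otherwise $C_0\xi\ge1$.

### C.1 One priced arm

Call a kernel $q$ *mixing* if, for every single-armed policy, any two rows of the $\tau$-step transition matrix are within TV distance $1/2$. Each $p_i$ has this property with $1/4$ in place of $1/2$.

**Lemma 1.** *Let $q$ be mixing and $b\ge0$. If $\max_aqw(s,a)\ge w(s)-b$ and $\min_aqw(s,a)\le w(s)+b$ for all $s$, then $\operatorname{sp}(w)\le8\tau b$.*

*Proof.* Assume $\min w=0$ and $\max w=W>0$, and let $\mathcal U=\{w>W/2\}$. Consider the policy that maximizes $qw$ on $\mathcal U$ and minimizes it elsewhere.

Start at a maximizer of $w$, and let $T$ be the exit time from $\mathcal U$. The variable $W-w(S_{\tau\wedge T})$ is nonnegative, has mean at most $\tau b$, and is at least $W/2$ if $T\le\tau$. Hence $\mathbb P(S_\tau\in\mathcal U)\ge1-2\tau b/W$. Starting from a minimizer, the same argument applied to $w$ gives $\mathbb P(S_\tau\in\mathcal U)\le2\tau b/W$. Mixing forces $1-4\tau b/W\le1/2$. ∎

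A mixing kernel is unichain. Hence for any reward $f$, the Bellman equation $g+h(s)=\max_a(f+qh)(s,a)$ has a solution [14, Theorem 8.4.3]. Put $Q=f+qh$ and $\Delta(s,a)=g+h(s)-Q(s,a)\ge0$. Let $\nu_\pi[\cdot]$ denote the stationary state-action average under $\pi$. Then

$$
g-\nu_\pi[f]=\nu_\pi[\Delta]. \tag{6}
$$

So $g$ is the optimal gain, and $\nu_\pi[\Delta]$ is the loss of $\pi$.

**Lemma 2.** *Let $q$ be mixing and let $(g,h)$ solve the Bellman equation.*

*(a) If $f\le1$ and $f(\cdot,0)\ge0$, then $\operatorname{sp}(h)\le8\tau$.*

*(b) If $|\max_a(f+qh')(s,a)-g'-h'(s)|\le\epsilon$ for all $s$, then $\operatorname{sp}(h-h')\le16\tau\epsilon$.*

*Proof.* (a) Here $g\in[0,1]$. A greedy action has $qh=h+g-f\ge h-1$. The dummy action has $qh\le h+g-f\le h+1$. Apply Lemma 1.

(b) Averaging the hypothesis under an optimal policy, and under a policy greedy for $h'$, gives $|g-g'|\le\epsilon$. Put $w=h-h'$. An action greedy for $h$ has $qw\ge w-2\epsilon$, and an action greedy for $h'$ has $qw\le w+2\epsilon$. Apply Lemma 1. ∎

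Part (a) applies to $f=r_i-\lambda\cdot c_i$ for every $\lambda\ge0$.

**Lemma 3.** *Consider one level of a trial with sample size $m\ge m_0$ and threshold $u=300\tau^2\sqrt{\iota/m}$. With probability at least $1-3SAe^{-\iota}$, the following hold for losses at the trial's price:*

- *The greedy policy has loss at most $\theta u$.*
- *If the level is decided, the greedy policy has loss $0$.*
- *If the level is undecided, both rivals have loss at most $u$.*

*Proof.* Write $p=p_i$, and let $g,h,Q,\Delta,\nu_\pi$ refer to the true arm. By Lemma 2(a), we may take $h\in[0,8\tau]$. Let $\sigma^2(s,a)\le16\tau^2$ be the variance of $h$ under $p(\cdot\mid s,a)$.

Apply Bernstein's inequality to $h$ and Hoeffding's inequality to all $2^S$ subsets of states. The artificial sample changes each row by at most $1/m$ in TV. With the stated probability, for all $(s,a)$,

$$
|(\tilde p-p)h|\le\sqrt{\frac{2\sigma^2\iota}m}+\frac{16\tau\iota}m\le\epsilon:=8\tau\sqrt{\frac\iota m},\qquad
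\mathrm{TV}(\tilde p,p)\le\sqrt{\frac{S+\iota}m}\le\frac1{1000\tau^2}. \tag{7}
$$

The $\tau$-step rows therefore change by at most $1/1000$ in TV, so $\tilde p$ is mixing. Lemma 2(b), applied to $\tilde p$, gives $\operatorname{sp}(\tilde h-h)\le16\tau\epsilon$. Consequently

$$
\operatorname{sp}(\tilde Q-Q)\le2\epsilon+16\tau\epsilon\le u/2 .
$$

At a decided level, the greedy actions thus have $\Delta=0$. At an undecided level, all actions of both rivals have $\Delta\le u$. By (6), this proves the last two claims.

For the first claim, let $\tilde\pi$ be the greedy policy, $z$ its loss, and $\pi^\star$ an optimal policy. Averaging the empirical Bellman equation under the true stationary laws gives

$$
\tilde g=g-z+\nu_{\tilde\pi}[(\tilde p-p)\tilde h],\qquad \tilde g\ge g+\nu_{\pi^\star}[(\tilde p-p)\tilde h].
$$

Put $y=\sqrt{\tau\iota/m}\le10^{-3}$. By (7) and the bound on $\operatorname{sp}(\tilde h-h)$,

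$$
|(\tilde p-p)\tilde h|\le\sqrt{2\sigma^2\iota/m}+y .
$$

Also $h-ph=f-g+\Delta\le1+\Delta$. For $\pi\in\{\tilde\pi,\pi^\star\}$, stationarity yields

$$
\nu_\pi[\sigma^2]=\nu_\pi[h^2-(ph)^2]\le16\tau\,\nu_\pi[(h-ph)_+]\le16\tau(1+z).
$$

By Jensen's inequality, $z\le2y(\sqrt{32(1+z)}+1)$. Using $\sqrt{1+z}\le1+z/2$, we obtain $z\le14y\le\theta u$. ∎

### C.2 One trial

Give a trial of depth $d$ the *weight*

$$
v=\theta8^{\kappa-d}u_\kappa=\theta u_d^3/u_\kappa^2\le\theta u_d,
$$

with $v=0$ if no level is undecided. Let $\bar R_j,\bar Y_j,\bar z_j(\cdot),\bar v_j,\bar X_j$ be the expectations of $R_i(\pi),Y_i(\pi),z_i(\pi,\cdot),v,X$ for a fresh Trial$(i,\lambda_j,d_j)$ on a uniform arm $i$. They are deterministic functions of $(\lambda_j,d_j)$. Define

$$
\Theta_\lambda(d)=\theta u_d^3\sum_{\ell=0}^d\frac{F_\lambda(8u_\ell)}{u_\ell^2}.
$$

**Lemma 4.** *For every $j$ and $\lambda\ge0$,*

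$$
\bar z_j(\lambda_j)\le2\bar v_j+B\xi,\qquad
\bar z_j(\lambda)\ge4\bar v_j-4\Theta_\lambda(d_j),\qquad
\bar X_j\le\frac{6m_{d_j}}{\theta u_{d_j}}\,\bar v_j .
$$

*Proof.* Write $d=d_j$. With probability at least $1-\xi$, the conclusions of Lemma 3 hold at all levels. In that case the last greedy policy has loss $0$ unless $\kappa=d$, when it has loss at most $\theta u_d=v$. The random replacement adds expected loss at most $\theta8^{\kappa-d}u_\kappa=v$. On the remaining event the loss is at most $B$. This proves the first inequality.

The rivals are distinct policies, so at least one of them has loss at least $\Gamma_i(\lambda)$ at price $\lambda$. Given any samples with an undecided level, the expected loss at $\lambda$ is therefore at least

$$
\tfrac12\theta8^{\kappa-d}\,\Gamma_i(\lambda)\ge4v-4v\,\mathbb 1\{\Gamma_i(\lambda)\le8u_\kappa\}.
$$

Bound $v\,\mathbb 1\{\Gamma_i(\lambda)\le8u_\kappa\}$ by $\sum_{\ell\le d}\theta u_d^3u_\ell^{-2}\,\mathbb 1\{\Gamma_i(\lambda)\le8u_\ell\}$ and average over $i$. This proves the second inequality.

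Finally, $X=0$ if no level is undecided. Otherwise $X\le\frac43m_{\kappa+1}\le6m_\kappa=6m_dv/(\theta u_d)$. ∎

### C.3 The price sequence

Apply the maximal Azuma–Hoeffding inequality to the coordinates of $\widehat Y_j$, to $\lambda_j\cdot\widehat Y_j\in[0,B]$, and to $X_j\in[0,2m_L]$. Outside an event of probability $2(K+2)e^{-2N\xi^2}$, every partial sum is within $N\xi$ times its range of the corresponding sum of conditional means.

By Assumption 1, the conditional mean of $\widehat Y_j$ differs from $\bar Y_j$ by at most $4^{-\iota}\le\xi$ in each coordinate. For later use we allow a bias of $3\xi$. Then, simultaneously for all intervals $\mathcal J\subseteq[N]$,

$$
\Big\|\sum_{j\in\mathcal J}(\widehat Y_j-\bar Y_j)\Big\|_\infty\le5N\xi,\qquad
\Big|\sum_{j\in\mathcal J}\lambda_j\cdot(\widehat Y_j-\bar Y_j)\Big|\le5BN\xi,\qquad
\Big|\sum_{j\in\mathcal J}(X_j-\bar X_j)\Big|\le\frac{nN}{25\iota}. \tag{8}
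$$

**Lemma 5.** *Suppose (8) holds, and put $\zeta=200B\xi$. For every interval $\mathcal J$ and every $\lambda\in\Lambda$,*

$$
\sum_{j\in\mathcal J}\bar v_j\le2\sum_{j\in\mathcal J}\Theta_\lambda(d_j)+N\big(E(\lambda)+\zeta\big). \tag{9}
$$

*Moreover, $\sum_{j=1}^N\bar R_j\ge N\rho^{\rm rel}-2\sum_{j=1}^N\bar v_j-2N\zeta$.*

*Proof.* Projection is nonexpansive, so

$$
\|\lambda_{j+1}-\lambda\|_2^2\le\|\lambda_j-\lambda\|_2^2+2\gamma(\lambda_j-\lambda)\cdot(\widehat Y_j-\alpha)+\gamma^2K. \tag{10}
$$

Summing over $\mathcal J$ and using (8) gives

$$
\sum_{j\in\mathcal J}(\lambda-\lambda_j)\cdot(\bar Y_j-\alpha)\le\frac{32}{\gamma\underline\alpha^2}+\frac{\gamma KN}2+10BN\xi\le N\zeta. \tag{11}
$$

By Lemma 4,

$$
2\bar v_j\le\bar z_j(\lambda)-\bar z_j(\lambda_j)+4\Theta_\lambda(d_j)+B\xi .
$$

Together with (5) and (11), this proves (9). For the last claim, sum (4) at $\lambda=\lambda_j$. Then use $D\ge\rho^{\rm rel}$, the first inequality of Lemma 4, and (11) with $\lambda=0$. ∎

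**Lemma 6.** *If (8) holds, then $\sum_{j=1}^N\bar Y_{j,k}\le\alpha_kN+80\sqrt KN\xi$ for every $k$.*

*Proof.* Since $g_i\ge0$, identity (4) and Lemma 4 give

$$
\lambda_j\cdot\bar Y_j\le1+\bar z_j(\lambda_j)\le1+2u_0+B\xi\le2 .
$$

Thus $\lambda_j\cdot(\bar Y_j-\alpha)\le0$ whenever $\|\lambda_j\|_2\ge2/\underline\alpha$.

Suppose $\|\lambda_{J+1}\|_2>2/\underline\alpha$. Let $j_0\le J$ be the last index with $\|\lambda_{j_0}\|_2\le2/\underline\alpha$. Sum (10) with $\lambda=0$ over $j_0<j\le J$ and use (8):

$$
\|\lambda_{J+1}\|_2^2\le(2/\underline\alpha+\gamma\sqrt K)^2+10\gamma BN\xi+\gamma^2KN<9/\underline\alpha^2 .
$$

So every iterate has norm at most $3/\underline\alpha$. Projection onto $\Lambda$ takes the positive part and then, if necessary, rescales it to norm $4/\underline\alpha$. The rescaling therefore never occurs, and $\lambda_{j+1}\ge\lambda_j+\gamma(\widehat Y_j-\alpha)$ coordinatewise. Hence

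$$
\sum_j(\widehat Y_{j,k}-\alpha_k)\le\frac3{\gamma\underline\alpha}=75\sqrt KN\xi .
$$

Apply (8) once more. ∎

### C.4 Execution under hard constraints

**Lemma 7.** *Let $V\ge0$, and let $\pi_1,\dots,\pi_N$ satisfy $\sum_{i\le j}Y_{i,k}(\pi_i)\le\alpha_kj+V$ for all $j$ and $k$. From every initial state, the ID rule $\Pi$ satisfies*

$$
\frac1N\sum_iR_i(\pi_i)-\rho^\Pi(\boldsymbol s_0)\lesssim\frac{\tau_0V}{\underline\alpha N}+\tau_0^2\sqrt{\frac K{\underline\alpha^3N}} .
$$

*Proof.* The Cesàro limit of the joint state law is stationary and determines the gain, so we start the system from that law. Let $I_t$ be the length of the prefix served at time $t$. Define $G(x)=\mathbb E(N-x-I_t)_+$, which does not depend on $t$.

*Step 1: a decomposition.* Let $P_i$ be the transition matrix of $\pi_i$. Let $\phi_i$ be a function with span at most $1$ and stationary mean $0$ under $P_i$. By Assumption 1, the span and the sup norm of $P_i^t\phi_i$ are at most $\beta_t=4^{-\lfloor t/\tau_0\rfloor}$. Note that $\sum_{t\ge0}\beta_t=4\tau_0/3$. Write

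$$
\phi_i(S_{i,T})=P_i^T\phi_i(S_{i,0})+\sum_{t<T}\big[P_i^{T-t-1}\phi_i(S_{i,t+1})-P_i^{T-t}\phi_i(S_{i,t})\big].
$$

Given the past, the brackets at time $t$ are independent across arms, and each ranges over an interval of length $\beta_{T-t-1}$. Its conditional mean is zero if $i\le I_t$ and at most $\beta_{T-t-1}$ otherwise. Therefore

$$
\sum_{i\le N-x}\phi_i(S_{i,T})\le N\beta_T+M+Z,\qquad Z=\sum_{t<T}\beta_{T-t-1}(N-x-I_t)_+ . \tag{12}
$$

Here $\mathbb EZ\le\frac43\tau_0G(x)$. The martingale term has $\mathbb EM=0$, and Azuma–Hoeffding gives $\mathbb P(M>y)\le e^{-y^2/(N\tau_0)}$ for $y>0$.

*Step 2: blocked arms.* Put $b=6\tau_0/\underline\alpha$ and

$$
x_0=\Big\lceil4V/\underline\alpha+15\tau_0\sqrt{KN/\underline\alpha^3}\Big\rceil\ge2b .
$$

We claim that $G(0)\le2x_0$. This is clear if $x_0\ge N$, so let $x_0\le x<N$.

If $I_T<N-x$, the first $N-x$ arms together request more than some budget $k$. For $\phi_i=c_{k,i}(\cdot,\pi_i(\cdot))-Y_{i,k}(\pi_i)$, the left side of (12) then exceeds $\underline\alpha x-V\ge\frac34\underline\alpha x$. Choose $T$ so large that $N\beta_T\le\underline\alpha x/4$. A union bound over $k$ for $M$, and Markov's inequality for $Z$, give

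$$
G(x)-G(x+1)=\mathbb P(I_T<N-x)\le Ke^{-\underline\alpha^2x^2/(16N\tau_0)}+\frac bxG(x).
$$

We have $(1-b/x)^{-1}\le e^{2b/x_0}$ and $G(N)=0$. Iterating, and using $x^2\ge xx_0$,

$$
G(x_0)\le K\sum_{x\ge x_0}\exp\Big\{\Big(2b-\frac{\underline\alpha^2x_0^2}{16N\tau_0}\Big)\frac x{x_0}\Big\}\le\sum_{x\ge x_0}e^{-x/x_0}\le x_0 .
$$

The middle inequality holds because $\underline\alpha^2x_0^2/(16N\tau_0)\ge14K\tau_0/\underline\alpha\ge2b+1+\log K$. Hence $G(0)\le x_0+G(x_0)\le2x_0$.

*Step 3: reward.* Take expectations in (12) with $x=0$ and $\phi_i=R_i(\pi_i)-r_i(\cdot,\pi_i(\cdot))$, and let $T\to\infty$. Each blocked arm loses at most one further unit of reward. The total loss is thus at most $(1+\frac43\tau_0)G(0)\le5\tau_0x_0$. Divide by $N$. ∎

**Lemma 8.** *Outside an event of probability $(7K+6)e^{-2N\xi^2}$, (8) holds, the query allowance is respected, and for all $\boldsymbol s_0$,*

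$$
\rho^\star(\boldsymbol s_0)-\rho^{\widehat\Pi}(\boldsymbol s_0)\lesssim\frac1N\sum_{j=1}^N\bar v_j+\tau_0^2\sqrt K\,\underline\alpha^{-3/2}\xi . \tag{13}
$$

*Proof.* Condition on a first stage that satisfies (8). The second-stage trials are independent. Their total reward, total cost and total $X$ have means $\sum_j\bar R_j$, $\sum_j\bar Y_j$ and $\sum_j\bar X_j$. By Hoeffding's inequality and Lemma 6, except with probability $(K+2)e^{-2N\xi^2}$,

$$
\sum_iR_i(\pi_i)\ge\sum_j\bar R_j-N\xi,\qquad \sum_iY_{i,k}(\pi_i)\le\alpha_kN+81\sqrt KN\xi\quad\text{for all }k,
$$

and the second-stage total of $X$ is at most $\sum_j\bar X_j+nN/(50\iota)$.

*Queries.* In the first stage, each positive depth contributes at most $nN/(10\iota)+2m_L\le0.12\,nN/\iota$ to $\sum_jX_j$. Thus $\sum_jX_j\le0.12\,nN$. By (8), the second-stage total is at most $0.18\,nN$. Each unit of $X$ costs $SA$ queries. Level $0$ and the simulations use at most $3m_0NSA\le0.03\,nNSA$ further queries. The allowance is respected.

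*Ordering.* Fix $k$. Center the numbers $Y_{i,k}(\pi_i)$ by their average, and let $W_j$ be the sum of the first $j$ of them in the random order. Then $W_j/(N-j)$ is a martingale for $j<N$. For $j\le N/2$, its increments range over intervals of length at most $2/N$. Apply the maximal Azuma–Hoeffding inequality to this order and to its reverse. Except with probability $4Ke^{-2N\xi^2}$, we get $\max_j|W_j|\le2N\xi$ for every $k$.

Lemma 7 now applies with $V=83\sqrt KN\xi$. Combining it with Lemma 5, $\rho^\star\le\rho^{\rm rel}$ and $\xi\ge N^{-1/2}$ gives (13). ∎

By (3), $(7K+7)e^{-2N\xi^2}\le\eta$.

### C.5 Proof of Theorem 1

We work on the event of Lemma 8 and bound the average of $\bar v_j$ in two ways. The steps run at any one depth form an interval, and the depth decreases by one at a time.

**Worst-case bound.** Let $d$ be the largest integer with $m_d\le n/(100\iota)$, so that $0\le d\le L$. The trials at depth $d$ contribute at most $2m_dN<nN/(10\iota)$. Hence $d_j\ge d$ for all $j$. Since $m_d>n/(400\iota)$,

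$$
\bar v_j\le\theta u_d=300\sqrt{\tau\iota/m_d}\lesssim\iota\sqrt{\tau/n}.
$$

**Gap-dependent bound.** Fix $\lambda\ge0$. We may assume $E(\lambda)\le1$. Then $\lambda\cdot\alpha\le D(\lambda)\le2$, so $\lambda\in\Lambda$. Put $C_2=2\cdot10^9$ and

$$
n'=\frac n{C_2\tau^4\iota^3},\qquad \Psi(u)=\theta\iota n'u^3,\qquad U=\max\big\{\delta_\lambda(n'),\ \Psi^{-1}(E(\lambda)+\zeta)\big\}.
$$

Then $\Psi(U)\le\iota\varepsilon_\lambda(n')+E(\lambda)+\zeta$. It suffices to prove that $N^{-1}\sum_j\bar v_j\lesssim\Psi(U)+\xi$. We use the identity

$$
\frac{\Psi(u_\ell)}{\theta u_\ell}=\frac{9\cdot10^4\,n}{C_2\,\iota\,m_\ell}. \tag{14}
$$

If $u_0<U$, then (14) and $m_0\le n/(100\iota)$ give $\bar v_j\le\theta u_0\lesssim\Psi(u_0)\le\Psi(U)$, as required.

Otherwise, let $d_*$ be the largest $d\le L$ with $u_d\ge U$, and write $u_*=u_{d_*}$. By the definition of $\delta_\lambda$,

$$
F_\lambda(8u_\ell)\le64n'\max(u_\ell,u_*)^2\qquad\text{for all }\ell .
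$$

For $d\ge d_*$ and $\ell\le d$, we have $u_d\le\min(u_\ell,u_*)$. Each of the at most $\iota$ terms of $\Theta_\lambda(d)$ is therefore at most $64\theta n'u_*^3$, and so $\Theta_\lambda(d)\le64\Psi(u_*)$. Also $E(\lambda)+\zeta\le\Psi(u_*)$. By (9), every interval $\mathcal J$ on which $d_j\ge d_*$ satisfies

$$
\sum_{j\in\mathcal J}\bar v_j\le129N\Psi(u_*). \tag{15}
$$

Apply (15) to the steps at depth exactly $d_*$, if there are any. Lemma 4, (14) and (8) give

$$
\sum_{j:\,d_j=d_*}X_j\le\frac{6\cdot129\cdot9\cdot10^4}{C_2}\cdot\frac{nN}\iota+\frac{nN}{25\iota}<\frac{nN}{10\iota}.
$$

So the depth never falls below $d_*$, and (15) holds for $\mathcal J=[N]$.

If $d_*<L$, then $u_*<2U$, so $\Psi(u_*)\le8\Psi(U)$. If $d_*=L$, then $m_L>n/(400\iota\xi)$, and (14) gives $\Psi(u_*)\le\xi$. Substituting into (13) completes the proof. ∎

### C.6 Proof of Theorem 2

Let $H=\lceil\iota\rceil$. Split the $n$ samples of each triple into $2H+1$ folds of size

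$$
m=\lfloor n/(2H+1)\rfloor\ge\max\{m_0,\ n/(10\iota)\}.
$$

Run Algorithm 1 without the query safeguard and with every depth equal to $0$. Use sample size $m$ and threshold $u=300\tau^2\sqrt{\iota/m}$ at that level.

Each of the first $H$ times an arm is drawn in the first stage, use two unused folds, one for the trial and one for the simulation. One fold suffices for the simulation because $\tau\lceil\iota\rceil\le m$. On later draws of that arm, skip the trial and set $\widehat Y_j=0$. The last fold is reserved for the second stage.

The expected number of arms drawn at least $H$ times is at most $N/H!\le N\xi$. Changing one draw changes this number by at most one. By McDiarmid's inequality, it is at most $2N\xi$ except with probability $e^{-2N\xi^2}$.

Unused folds are independent of the past. On the event just described, the conditional mean of $\widehat Y_j$ is therefore within $3\xi$ of $\bar Y_j$ at every step, which is the bias allowed in (8). Thus (9) and (13) hold with probability at least $1-\eta$.

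As before, we may assume $\lambda\in\Lambda$. Inequality (9) now reads

$$
\frac1N\sum_j\bar v_j\le2\theta uF_\lambda(8u)+E(\lambda)+\zeta .
$$

Since $\theta u\lesssim\iota\sqrt{\tau/n}$ and $u\lesssim\tau^2\iota/\sqrt n$, the theorem follows from (13). ∎

## D Proof of Theorem 3

**The instances.** Fix $\delta\in(0,1/24]$. Put $x=3\delta$ and $\mathcal H=\{i:\Gamma_i\le\delta\}$. Let $\mathcal S=\mathcal A=\{0,1\}$ and let all costs be zero, so that $\lambda^\star=0$ is optimal.

An arm outside $\mathcal H$ moves to a uniform state and has reward $\mathbb 1\{a=0\}$. Its policy gap is $1/2$. An arm $i\in\mathcal H$ has a hidden sign $\omega_i\in\{\pm1\}$ and

$$
r_i(s,a)=s,\qquad p_i(1\mid s,0)=\tfrac12,\qquad p_i(1\mid s,1)=\tfrac12+\omega_ix .
$$

Its bias is $h(s)=s$. In both states, the wrong action, which is determined by $\omega_i$, has $\Delta=x$. Every stationary probability is at least $3/8$, so (6) shows that the policy gap is at least $3x/8\ge\delta\ge\Gamma_i$. Under any policy, each row is within $\ell_1$ distance $2x\le1/4$ of the stationary law. All these instances therefore belong to $\mathcal C(\Gamma)$.

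**The loss.** Under a law $\mathbb P$, draw $\omega$ uniformly and run the learner. Then draw a joint state $\boldsymbol S$ from the Cesàro limit law of the learned policy started at $\boldsymbol s_0$, and draw a joint action from that policy at $\boldsymbol S$. Let $W$ count the arms of $\mathcal H$ that take the wrong action. Averaging the arms' Bellman equations under this stationary law shows that the expected optimality gap is at least $x\,\mathbb E_{\mathbb P}W/N$.

**The information bound.** Define $\mathbb Q$ in the same way, except that all queries return fair coins and $\boldsymbol S$ is uniform. Under $\mathbb Q$ the actions are independent of $\omega$, so $W\sim\mathrm{Bin}(|\mathcal H|,\frac12)$.

Suppose the learner makes at most $T$ queries to arms in $\mathcal H$. Each contributes at most $4x^2$ to the KL divergence. Given $\omega$ and the learned policy, the law of $\boldsymbol S$ under $\mathbb P$ is stationary, so it is a mixture of one-step product laws. By convexity, its divergence from the uniform law is at most $4x^2|\mathcal H|$. The chain rule gives

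$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le36\delta^2(T+|\mathcal H|).
$$

By the Donsker–Varadhan inequality,

$$
\mathbb E_{\mathbb P}W\ge-\log\mathbb E_{\mathbb Q}e^{-W}-\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac{|\mathcal H|}3-36\delta^2(T+|\mathcal H|).
$$

Hence the expected gap, averaged over $\omega$, is at least $\frac12\delta F_\Gamma(\delta)$ whenever

$$
36\delta^2(T+|\mathcal H|)\le|\mathcal H|/6. \tag{16}
$$

**Choosing $\delta$.** For an adaptive design, $T+|\mathcal H|\le5nN$. Take $\delta=\delta_\Gamma(1080n)\le1/24$. If this is zero, there is nothing to prove. Otherwise $|\mathcal H|=1080n\delta^2N$, so (16) holds, and $\delta F_\Gamma(\delta)=\varepsilon_\Gamma(1080n)$.

For the uniform design, $T+|\mathcal H|\le5n|\mathcal H|$, so (16) holds with $\delta=(1080n)^{-1/2}$. In both cases, some value of $\omega$ gives an expected gap at least as large as the average. ∎
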